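# Model Checking with Epistemic Skills

Claude

*Autonomous unpublished manuscript*

## Short Proofs and the Scope of PSPACE Completeness

**Abstract.** Liang and Wáng state that model checking is PSPACE complete for every logic of epistemic skills that has a quantifier over skill updates. We prove PSPACE hardness for all of these logics by a direct substitution into quantified Boolean formulas, using one world and two skills. A short recursion gives the matching upper bound for all of them when the set of skills is finite and listed in the input. With infinitely many skills, as in the original definition, we prove the upper bound for every logic that does not combine field knowledge with arbitrary upskilling or arbitrary reskilling. For the logics with such a combination, we show that model checking is NEXPTIME hard. The unrestricted statement for infinitely many skills is therefore false unless PSPACE = NEXPTIME.

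## 1 Introduction

Epistemic logic describes what agents and groups know [8, 7], and its dynamic extensions describe how that knowledge changes [6]. Quantifying over changes allows one to speak of what is knowable [3, 1], usually at some computational cost.

Liang and Wáng [11] introduced a family of such logics in which an agent's knowledge depends on a set of *skills*. Three quantifiers, $\boxplus$, $\boxminus$ and $\Box$, range over additions to that set, removals from it and replacements of it. Their main theorem says that model checking is PSPACE complete as soon as one quantifier is present. The journal version [12] states the same classification for a slightly wider range of quantification (see Remark 3). Our comparisons of proofs refer to the text of [11].

Hardness is obtained there from undirected edge geography. The model has a world for each vertex and a skill for each edge, and the formula enforces that each move selects one unused edge. Correctness takes an induction on the graph in which both model and formula are rewritten.

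In this note we observe that no game is needed. In a model with one world, the formula $K_a\bot$ is a Boolean variable, and a quantifier over the skills of $a$ is a Boolean quantifier. This gives hardness for all three quantifiers at once. Reduction from quantified Boolean formulas is customary for dynamic epistemic logics [1, 2, 5], and ours follows the classical argument for first-order evaluation in a fixed structure [14]. What we add is the encoding by skills.

The upper bound needs care, because a quantifier ranges over infinitely many skill sets. We use the familiar device of merging all skills not named in the input into one. This respects every operator except *field knowledge*, which depends on intersections of skill sets. The results for logics with a quantifier are as follows.

| Logic | Finite set of skills, listed in the input | Infinite set of skills |
|---|---|---|
| No field knowledge | PSPACE complete | PSPACE complete |
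| Field knowledge, with $\boxminus$ the only quantifier | PSPACE complete | PSPACE complete |
| Field knowledge, with $\boxplus$ or $\Box$ | PSPACE complete | NEXPTIME hard |

The definitions of [11] fix an infinite set of skills, while noting that it could be treated as a parameter. So there is one part of the stated theorem that we do not prove: membership in PSPACE for the bottom right entry. Theorem 12 shows that this part would imply PSPACE = NEXPTIME.

Section 2 recalls the logics. Section 3 proves the complexity bounds, and Section 4 discusses them. We use no result of [11] or [12]. The only imported results are the hardness of quantified Boolean formulas and, for Theorem 12, that of monadic first-order satisfiability.

## 2 Logics

The definitions in this section are those of [11]. Let $\mathsf P$, $\mathsf A$ and $\mathsf S$ be countably infinite sets of atoms, agents and skills. A variant with finite $\mathsf S$ is described in Section 3.1.

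### 2.1 Syntax

The full language is generated by

$$
\begin{aligned}
\varphi ::={}& p \mid \neg\varphi \mid (\varphi\to\varphi) \mid K_a\varphi \mid C_G\varphi \mid D_G\varphi \mid E_G\varphi \mid F_G\varphi \mid{}\\
& (+_S)_a\varphi \mid (-_S)_a\varphi \mid (=_S)_a\varphi \mid (\equiv_b)_a\varphi \mid \boxplus_a\varphi \mid \boxminus_a\varphi \mid \Box_a\varphi ,
\end{aligned}
$$

where $p\in\mathsf P$, $a,b\in\mathsf A$, and the sets $G\subseteq\mathsf A$ and $S\subseteq\mathsf S$ are finite and nonempty.

The base logic $\mathrm L$ has only the Boolean connectives and individual knowledge $K_a$. A *logic* extends $\mathrm L$ by any selection of the other eleven kinds of operator: common, distributed, mutual and field knowledge, the four updates, and the three quantifiers. We write $\bot$ for $\neg(p\to p)$. The letter $Q$ stands for one of the quantifiers, and $\hat Q_a$ abbreviates $\neg Q_a\neg$.

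### 2.2 Semantics

**Definition 1.** A *model* $M=(W,E,C,\beta)$ consists of a nonempty set $W$ of worlds, an edge function $E:W\times W\to\wp(\mathsf S)$, a capability function $C:\mathsf A\to\wp(\mathsf S)$ and a valuation $\beta:W\to\wp(\mathsf P)$. The function $E$ must be symmetric, and $E(w,u)=\mathsf S$ must imply $w=u$.

Only $C$ changes during evaluation, so we often write $C,w\models\varphi$ for $M,w\models\varphi$. Let $C[a\mapsto X]$ be the result of resetting $C(a)$ to $X$, and put

$$R_X=\{(w,u)\in W\times W\mid X\subseteq E(w,u)\}.$$

**Definition 2.** An atom $p$ is true at $w$ iff $p\in\beta(w)$, and the Boolean clauses are classical. A knowledge operator applied to $\psi$ is true at $w$ iff $\psi$ is true at all successors of $w$ under the following relation.

| Operator | Relation |
|---|---|
| $K_a$ | $R_{C(a)}$ |
| $E_G$ | $\bigcup_{a\in G}R_{C(a)}$ |
| $C_G$ | the transitive closure of $\bigcup_{a\in G}R_{C(a)}$ |
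| $D_G$ | $R_X$, where $X=\bigcup_{a\in G}C(a)$ |
| $F_G$ | $R_X$, where $X=\bigcap_{a\in G}C(a)$ |

The formulas $(+_S)_a\psi$, $(-_S)_a\psi$, $(=_S)_a\psi$ and $(\equiv_b)_a\psi$ are true at $w$ iff $C[a\mapsto Y],w\models\psi$, where the *outcome* $Y$ is, respectively,

$$C(a)\cup S,\qquad C(a)\setminus S,\qquad S,\qquad C(b).$$

The formulas $\boxplus_a\psi$, $\boxminus_a\psi$ and $\Box_a\psi$ are true at $w$ iff, respectively, $(+_S)_a\psi$, $(-_S)_a\psi$ and $(=_S)_a\psi$ are true at $w$ for every finite nonempty $S\subseteq\mathsf S$.

In [11], $C_G\psi$ means that $E_G^n\psi$ holds for all $n\ge1$. This agrees with the table, since $E_G^n$ inspects the endpoints of paths of length $n$.

## 3 Complexity of Model Checking

### 3.1 The input

An instance consists of a formula $\varphi$, a finite model $M$ and a world $w$, and asks whether $M,w\models\varphi$. All sets in the instance are finite and explicitly listed. The function $C$ is listed for finitely many agents, including those in $\varphi$. The other agents are irrelevant, and we give them no skills. Throughout, $T$ is the finite set of skills that occur in the instance.

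In the *finite-skill variant*, $\mathsf S$ is a finite set with at least two elements, listed as part of the input. Lemmas 3, 5 and 7 and Corollary 6 hold in both settings.

### 3.2 Logics without quantifiers: in P

We first recall the usual computation of truth sets, which will be reused below.

**Lemma 3.** *Model checking is in P for every logic without quantifiers.*

*Proof.* Compute $Val(C,\psi)=\{u\in W\mid C,u\models\psi\}$ by recursion on $\psi$. Atoms and connectives need only set operations. For a knowledge operator, compute its relation and the truth set of its argument, and keep the worlds whose successors all lie in that set. For an update, change $C$ and evaluate the argument.

Every skill set encountered is a subset of $T$. There is one call per occurrence of a subformula, and each call does polynomial work. ∎

### 3.3 Logics with quantifiers: the PSPACE bounds

#### 3.3.1 The lower bound

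Deciding the truth of a closed quantified Boolean formula is PSPACE complete [13]. Let $\Phi$ be such a formula, written with $\neg$, $\to$ and $\forall$, in which no variable is quantified twice. We regard its variables as agents. Fix a quantifier $Q$ and two distinct skills $s,t$.

**Definition 4** (induced model and formula)**.** Let $I=\{t\}$ if $Q=\boxminus$, and $I=\emptyset$ otherwise.

- The model $M_\Phi$ has one world $w$, with $E(w,w)=\{s\}$ and $\beta(w)=\emptyset$. Each variable of $\Phi$ has the skill set $I$.
- The formula $\Phi^*$ results from $\Phi$ by replacing each atomic formula $x$ with $K_x\bot$ and each $\forall x$ with $Q_x$.

**Lemma 5.** *$\Phi$ is true iff $M_\Phi,w\models\Phi^*$.*

*Proof.* For a capability function $C$, let $v_C$ be the assignment that makes $x$ true iff $C(x)\not\subseteq\{s\}$. We show by induction on subformulas $\alpha$ of $\Phi$ that

$$C,w\models\alpha^*\iff v_C\models\alpha$$

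whenever $C$ has value $I$ at all variables quantified within $\alpha$.

For atoms, $K_x\bot$ holds iff $w$ is not its own successor, that is, iff $C(x)\not\subseteq\{s\}$. The Boolean cases are immediate.

Let $\alpha=\forall x\,\gamma$. An update of $x$ can change $v_C$ only at $x$, and the induction hypothesis for $\gamma$ applies after it. It remains to see that both truth values of $x$ can be obtained. The choices $S=\{s\}$ and $S=\{t\}$ do this: their outcomes are $\{s\}$ and $\{t\}$ for $\boxplus$ and $\Box$, and $\{t\}$ and $\emptyset$ for $\boxminus$. ∎

Both $M_\Phi$ and $\Phi^*$ are computable in polynomial time, and $\Phi^*$ uses only $Q$ beyond the base language.

**Corollary 6.** *Model checking is PSPACE hard for every logic with a quantifier.*

#### 3.3.2 The upper bound

Downskilling a finite set $X$ has only finitely many outcomes. These are the proper subsets of $X$, together with $X$ itself if $X\ne\mathsf S$. Only $\boxplus$ and $\Box$ need to be bounded. For $U\subseteq\mathsf S$, define $\models_U$ like $\models$, except that $\boxplus$ and $\Box$ consider only sets $S\subseteq U$.

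**Lemma 7.** *Given an instance and a listed finite set $U\subseteq\mathsf S$, one can decide in polynomial space whether $M,w\models_U\varphi$.*

*Proof.* Add one case to the recursion of Lemma 3. For $Q_a\psi$, enumerate the outcomes $Y$ by running through the subsets of $U$, or of $C(a)$ if $Q=\boxminus$. Intersect the sets $Val(C[a\mapsto Y],\psi)$, reusing space between calls.

All skill sets encountered are subsets of $T\cup U$, so each call stores polynomially many bits. The recursion depth is at most the length of $\varphi$. ∎

Without field knowledge, one skill beyond $T$ is enough.

**Lemma 8.** *Let $\mathsf S$ be infinite, choose $r\in\mathsf S\setminus T$, and put $U=T\cup\{r\}$. If $\varphi$ contains no field knowledge operator, then $M,w\models\varphi$ iff $M,w\models_U\varphi$.*

*Proof.* Let $h:\mathsf S\to U$ fix each element of $T$ and send every other skill to $r$. For a capability function $B$ with finite values, let $hB$ map $a$ to the image $h(B(a))$. We prove that

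$$B,u\models\psi\iff hB,u\models_U\psi$$

for all such $B$ and all worlds $u$, by induction on subformulas $\psi$ of $\varphi$. This suffices, since the input function satisfies $hC=C$. Atoms and connectives are immediate.

*Knowledge.* We have $R_X=R_{h(X)}$ for every $X$. Indeed, if $X\subseteq T$ then $h(X)=X$, and otherwise both relations are empty. Since $h$ also preserves unions, each of $K_a$, $E_G$, $C_G$ and $D_G$ has the same relation under $B$ as under $hB$.

*Updates and quantifiers.* Put $X=B(a)$. By the induction hypothesis, it is enough that $h$ maps the outcomes on the left side onto those on the right side.

- An explicit update has $S\subseteq T$, so $h(X\cup S)=h(X)\cup S$, $h(X\setminus S)=h(X)\setminus S$ and $h(S)=S$. For $(\equiv_b)_a$, the outcome $B(b)$ is mapped to $(hB)(b)$.
- For $\boxplus$ and $\Box$, we have $h(X\cup S)=h(X)\cup h(S)$, and $h(S)$ ranges over exactly the nonempty subsets of $U$.
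- For $\boxminus$, the outcomes are all subsets of $X$ on the left and all subsets of $h(X)$ on the right. The map $h$ takes the former onto the latter. ∎

**Theorem 9.** *Consider a logic with at least one quantifier. Its model checking problem is PSPACE complete in each of the following cases:*

1. *$\mathsf S$ is finite and listed in the input;*
2. *$\mathsf S$ is infinite and the logic has no field knowledge;*
3. *$\mathsf S$ is infinite and $\boxminus$ is the only quantifier of the logic.*

*Proof.* Hardness is Corollary 6. For membership, apply Lemma 7 with a set $U$ for which $\models_U$ and $\models$ agree on the instance. Take $U=\mathsf S$ in case 1, the set from Lemma 8 in case 2, and $U=\emptyset$ in case 3. ∎

### 3.4 The remaining logics, with infinitely many skills: NEXPTIME hard

We now show why the remaining case is excluded from Theorem 9. Let $\mathsf S$ be infinite and let $Q$ be $\boxplus$ or $\Box$. Applied to an agent with no skills, either quantifier ranges over all finite nonempty skill sets.

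A *monadic sentence* is a first-order sentence with only unary predicates, and without equality, constants or function symbols. Satisfiability of monadic sentences is NEXPTIME complete (Lewis [10]; see also [4]). A satisfiable monadic sentence has a finite model, obtained by identifying elements that satisfy the same predicates.

Let $\theta$ be a monadic sentence with predicates $P_1,\dots,P_k$, written with $\neg$, $\to$ and $\forall$, in which no variable is quantified twice. We regard its predicates and variables as distinct agents, and take three further agents $b,c,d$. Individuals will be represented by singletons, as is standard in the first-order theory of Boolean algebras (cf. [9]).

**Definition 10** (induced model and formula, monadic case)**.** The model $N$ has one world $w$, with $E(w,w)=\emptyset$ and $\beta(w)=\emptyset$, and no agent has any skills. Write $a\bowtie a'$ for $F_{\{a,a'\}}\bot$, and put

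$$\delta(x):=(x\bowtie d)\wedge Q_bQ_c\big(((b\bowtie x)\wedge(c\bowtie x))\to(b\bowtie c)\big).$$

Let the translation $\alpha\mapsto\alpha^\circ$ commute with the connectives and satisfy

$$(P_ix)^\circ:=P_i\bowtie x,\qquad(\forall x\,\alpha)^\circ:=Q_x(\delta(x)\to\alpha^\circ).$$

The induced formula is $\varphi_\theta:=\hat Q_d\hat Q_{P_1}\cdots\hat Q_{P_k}\theta^\circ$.

**Lemma 11.** *$\theta$ is satisfiable iff $N,w\models\varphi_\theta$.*

*Proof.* Since $E(w,w)=\emptyset$, every capability function $C$ satisfies

$$C,w\models a\bowtie a'\iff C(a)\cap C(a')\neq\emptyset. \tag{1}$$

Suppose that $C(b)=C(c)=\emptyset$. The second conjunct of $\delta(x)$ then says that any two finite sets meeting $C(x)$ meet each other. This holds if $C(x)$ has at most one element. Otherwise two distinct singletons refute it. Hence

$$C,w\models\delta(x)\iff C(x)=\{e\}\text{ for some }e\in C(d). \tag{2}$$

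When $C(d)\ne\emptyset$, let $\mathfrak A_C$ be the structure with domain $C(d)$ that interprets $P_i$ as $C(P_i)\cap C(d)$. Let $\alpha$ be a subformula of $\theta$, and let $g$ assign elements of $C(d)$ to its free variables. Suppose that $C(x)=\{g(x)\}$ for these variables, and that $C$ is empty at $b$, $c$ and all variables quantified within $\alpha$. We claim that

$$C,w\models\alpha^\circ\iff\mathfrak A_C,g\models\alpha. \tag{3}$$

The proof is by induction on $\alpha$. The atomic case follows from (1), and the Boolean cases are immediate. For $\forall x\,\gamma$, statement (2) shows that the outcomes of $Q_x$ satisfying $\delta(x)$ are exactly the singletons $\{e\}$ with $e\in C(d)$. Such an update leaves $\mathfrak A_C$ unchanged, and the induction hypothesis applies to $\gamma$ with $x$ assigned to $e$. This proves (3).

The prefix of $\varphi_\theta$ chooses arbitrary finite nonempty sets $C(d),C(P_1),\dots,C(P_k)$ and leaves all other skill sets empty. As $\mathsf S$ is infinite, the resulting structures $\mathfrak A_C$ are exactly the finite structures, up to isomorphism. An empty predicate is obtained by choosing $C(P_i)$ disjoint from $C(d)$. By (3), $\varphi_\theta$ is true iff $\theta$ has a finite model, that is, iff $\theta$ is satisfiable. ∎

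The formula $\varphi_\theta$ is computable in polynomial time, and PSPACE $\subseteq$ NEXPTIME. Lemma 11 therefore gives the following.

**Theorem 12.** *Let $\mathsf S$ be infinite. For every logic that has field knowledge and at least one of $\boxplus$ and $\Box$, model checking is NEXPTIME hard. If it is in PSPACE for any one of these logics, then PSPACE = NEXPTIME.*

**Remark 1.** The upper bound proof in [11] gives an algorithm and estimates its space. It does not show that the skill sets the algorithm can examine represent all updates. With field knowledge, sets of polynomial size do not suffice, regardless of any complexity assumption. Consider the satisfiable sentence

$$\theta_k=\bigwedge_{i=1}^k\forall x_i\exists y_i\Big((P_ix_i\leftrightarrow\neg P_iy_i)\wedge\bigwedge_{j\ne i}(P_jx_i\leftrightarrow P_jy_i)\Big).$$

It says that any one predicate can be flipped, so each of its models realizes all $2^k$ combinations of predicates. Thus $\varphi_{\theta_k}$ has $O(k^2)$ symbols and is true in $N$, but by (3) every witness for its first quantifier contains at least $2^k$ skills.

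**Remark 2.** Neither reduction depends on allowing agents to know $\bot$. Take two worlds $w,u$, move the label of the original loop to the edge between them, and make $p$ true only at $w$. Whatever the labels of the loops, $K_ap$ and $F_Gp$ then behave at $w$ as $K_a\bot$ and $F_G\bot$ did before.

**Remark 3.** In [12] the quantifiers range over all subsets of $\mathsf S$, including empty and infinite ones. For finite, explicitly listed inputs, Theorems 9 and 12 hold under that semantics too. Lemma 5 needs no change. In Lemmas 7 and 8, admit $S=\emptyset$ and allow $B$ to have infinite values. In the definition of $\varphi_\theta$, replace $\theta^\circ$ by $(d\bowtie d)\wedge\theta^\circ$ to exclude an empty domain. The prefix may then also produce infinite structures, to which (3) applies equally.

## 4 Discussion

The proofs separate two sources of difficulty in model checking with skills.

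- PSPACE hardness comes from letting each agent store one bit. It needs only one world, two skills and no nesting of knowledge operators.
- NEXPTIME hardness comes from comparing skill sets drawn from an infinite supply. Field knowledge detects whether two sets overlap, which is enough to interpret monadic first-order logic.

There are 1792 logics with a quantifier. With a finite listed set of skills, model checking is PSPACE complete for all of them. With infinitely many skills, Theorem 9 covers 1024 of them and Theorem 12 covers the other 768. If PSPACE $\ne$ NEXPTIME, Theorem 9 therefore lists exactly the cases in which PSPACE completeness holds.

We have not determined the exact complexity of the 768 logics of Theorem 12. Kozen's analysis of Boolean algebras [9] suggests alternating exponential time with polynomially many alternations as a candidate. Both of our reductions also use an unbounded number of agents, as does that of [11], so they do not settle the complexity for a fixed number of agents.

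## References

[1] T. Ågotnes, P. Balbiani, H. van Ditmarsch & P. Seban (2010): *Group announcement logic.* Journal of Applied Logic 8(1), pp. 62–81.

[2] G. Aucher & F. Schwarzentruber (2013): *On the complexity of dynamic epistemic logic.* TARK 2013. arXiv:1310.6406.

[3] P. Balbiani, A. Baltag, H. van Ditmarsch, A. Herzig, T. Hoshi & T. de Lima (2008): *'Knowable' as 'known after an announcement'.* Review of Symbolic Logic 1(3), pp. 305–334.

[4] E. Börger, E. Grädel & Y. Gurevich (1997): *The Classical Decision Problem.* Springer.

[5] H. van Ditmarsch, T. French & J. Hales (2018): *Positive announcements.* arXiv:1803.01696.

[6] H. van Ditmarsch, W. van der Hoek & B. Kooi (2008): *Dynamic Epistemic Logic.* Springer.

[7] R. Fagin, J. Y. Halpern, Y. Moses & M. Y. Vardi (1995): *Reasoning about Knowledge.* MIT Press.

[8] J. Hintikka (1962): *Knowledge and Belief.* Cornell University Press.

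[9] D. Kozen (1980): *Complexity of Boolean algebras.* Theoretical Computer Science 10, pp. 221–247.

[10] H. R. Lewis (1980): *Complexity results for classes of quantificational formulas.* Journal of Computer and System Sciences 21(3), pp. 317–353.

[11] X. Liang & Y. N. Wáng (2024): *Epistemic skills: Logical dynamics of knowing and forgetting.* GandALF 2024. arXiv:2410.22763.

[12] X. Liang & Y. N. Wáng (2026): *Epistemic skills: Reasoning about knowledge and oblivion.* Logical Methods in Computer Science 22(2), pp. 21:1–21:47. arXiv:2504.01733.

[13] L. J. Stockmeyer & A. R. Meyer (1973): *Word problems requiring exponential time.* STOC 1973, pp. 1–9.

[14] M. Y. Vardi (1982): *The complexity of relational query languages.* STOC 1982, pp. 137–146.
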